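# Tight Margin Complexity of Polyak and Line-Search Step Sizes Capped at 1/f: The Logistic Loss Needs a log² n Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on $n$ separable points with margin $\gamma$, started at zero, with Polyak or Armijo step sizes capped at the reciprocal of the loss $f$. The known bounds on the margin gap are $O(\ln n/T)$ for the exponential loss and $O(\ln^2 n/T)$ for the logistic loss. We show that the extra logarithm is necessary, but only as an additive delay. As $n\to\infty$ and $\gamma\to0$, the worst-case number of logistic-loss iterations needed to exceed margin $\gamma-\epsilon$, for $0<\epsilon\le\gamma$, is
$$(1+o(1))\Big(\frac{\ln^2 n}{2\gamma^2}+\frac{\ln n}{\gamma\epsilon}\Big).$$
Multiplying the cap by $\ln n$ removes the delay, and multiplying it by $o(\ln n)$ does not. No cap $B/f$, including $B=\infty$, improves the order of the second term. This last statement holds for large even $n$, small $\gamma$ and $\epsilon\le\gamma/2$, for the largest Armijo step with constant $c\ne1/2$ and for Polyak steps with constant $c\ge1$. We also prove a lower bound for loss-normalized momentum.

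## 1. Introduction

Consider gradient descent (GD),
$$\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t),\qquad\theta_0=0,\tag{1}$$
for linear classification of $n$ points with maximum margin $\gamma>0$. With a constant step size, the margin of $\theta_t$ approaches $\gamma$ at a logarithmic rate [9]. Steps of order $1/f(\theta_t)$ are much faster [5].

Fan et al. [3] showed that Armijo line-search (`GD-LS`) and the Polyak step size (`GD-Polyak`) obtain this speed-up without knowing $\gamma$. They cap both rules at $1/f(\theta_t)$. Their margin gap is $O(\ln n/T)$ for the exponential loss and $O(\ln^2n/T)$ for the logistic loss. Three issues remain.

1. The factor $\ln^2n$ comes from a bound on the time needed to bring the loss below order $1/n$. Similar squared logarithms appear in the warm-up phase of Ji and Telgarsky [5] and in the loss bound of Vaswani and Babanezhad [10]. Since the two losses have the same tail, one might expect the square to be an artifact of the proofs.

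2. The dependence on $\gamma$ is unclear. The logistic gap bound in the proof of [3] is of order $\ln^2n/(\gamma^4T)$. On the exponential loss, the step $1/f$ achieves $(\ln n+1)/(\gamma T)$ [5].

3. The cap is a design choice. A larger one lets either rule take much longer steps, which might improve the rate.

This leads to our question:

*How many iterations do **line-search** and **Polyak step sizes** need in the **worst case** to maximize the margin on the logistic loss, and how much can a different cap save?*

Our contributions are:

1. For the cap $1/f$, we determine the worst-case iteration count as $n\to\infty$ and $\gamma\to0$, including both leading constants (Theorem 4).

2. In the same limit, a cap $B/f$ with $1\le B=o(\ln n)$ has worst-case separation time $(1+o(1))\ln^2n/(2B\gamma^2)$. The choice $B=\ln n$ reaches gap $\epsilon$ in $O(\ln n/(\gamma\epsilon))$ iterations (Theorem 6).

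3. No $B\in(0,\infty]$ improves on this order, under the restrictions stated in the abstract (Theorem 7).

4. For $\gamma\le1/18$ and large $n$, momentum on $\nabla f/f$ with bounded nonnegative coefficients needs $\Omega(\ln n/\gamma)$ iterations to separate some dataset (Theorem 8). On the exponential loss, $O(\sqrt{\ln n}/\gamma)$ iterations suffice [4].

## 2. Preliminaries

**Related Works** The closest upper bound besides [3] is that of Ji and Telgarsky [5]. Their logistic schedule switches form at time $t_*=(256\ln n)^2/\gamma^2$, so it requires $\gamma$. It then has gap at most $(1+512\ln n)/(\gamma(T-t_*))$.

For the exponential loss with step $1/f$, the same paper proves an $\Omega(\ln n/T)$ bound on the directional error at fixed $\gamma$. It uses two points with multiplicities $n-1$ and $1$, and we borrow this imbalance. Wang et al. [11] give a three-point example with margin gap $\Theta(1/T)$ for that method. Zhang et al. [12] show that first-order batch methods need $\Omega(\min\{\ln n,\gamma^{-2}\})$ steps to separate. They also use a pair $(\gamma,\pm\sqrt{1-\gamma^2})$ to limit monotone normalized GD. Crawshaw and Liu [2] give nearly tight bounds for large constant steps in the plane. We know of no earlier lower bound of order $\ln^2n$ for these methods.

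Our upper bounds build on the perceptron argument [7] and on the smoothed margin of [5], including its convexity and its smoothness on sublevel sets. Theorem 7 uses the classical zigzag of steepest descent [1, 8] and an interval-covering argument [6].

**Setup** Let $n\ge2$ and $L:=\ln n$. Write $z_i:=y_ix_i$, assume $\|z_i\|\le1$, and put $m_i:=\langle z_i,\theta\rangle$. Define
$$\ell(m):=\ln(1+e^{-m}),\qquad\sigma(m):=-\ell'(m)=\frac1{1+e^m}=1-e^{-\ell(m)},$$
$$f(\theta):=\frac1n\sum_i\ell(m_i),\qquad G(\theta):=\frac1n\sum_i\sigma(m_i).$$
The normalized margin is $\tilde\gamma(\theta):=\min_im_i/\|\theta\|$. Its maximum $\gamma>0$ is attained at a unit vector $u$. By standard duality, $\gamma u$ is the point of $\mathrm{conv}\{z_i\}$ nearest the origin. Together with $\ell''\le\sigma\le\ell$, this gives
$$\|\nabla f\|\le G\le f,\quad\nabla^2f\preceq GI,\quad\langle-\nabla f,u\rangle\ge\gamma G,\quad\min_im_i\le\gamma\langle u,\theta\rangle.\tag{2}$$

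**Adaptive Step Sizes** Fix $B\in(0,\infty]$.

- `GD-LS`, with $c\in(0,1)$, takes the largest $\eta_t\le B/f(\theta_t)$ such that $f(\theta_{t+1})\le f(\theta_t)-c\eta_t\|\nabla f(\theta_t)\|^2$.
- `GD-Polyak`, with $c>0$, takes $\eta_t=\min\{f(\theta_t)/(c\|\nabla f(\theta_t)\|^2),\,B/f(\theta_t)\}$.

The case $B=1$ is the setting of [3], which also assumes that the search returns the largest admissible step. We write
$$a_t:=\eta_tG(\theta_t)\ \le\ b_t:=\eta_tf(\theta_t)\ \le\ B.$$
Set $c_0:=(1-c)/2$ for `GD-LS` and $c_0:=\min\{1,1/c\}$ for `GD-Polyak`.

**Worst-Case Complexity** For $0<\epsilon\le\gamma$, let $\tau_\epsilon$ be the first $t\ge1$ with $\tilde\gamma(\theta_t)>\gamma-\epsilon$. Thus $\tau_\gamma$ is the first time the data are separated. For a fixed method, $N_B(n,\gamma,\epsilon)$ is the supremum of $\tau_\epsilon$ over $n$-point datasets with maximum margin $\gamma$, in any dimension.

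Implicit constants depend only on the method and on $c$. The symbol $o(1)$ refers to $n\to\infty$ and $\gamma\to0$, at arbitrary relative speeds.

## 3. Margin Convergence Results

**Burn-In** For $k\ge3$, $\gamma\le1/(2k^2)$ and $L\ge2k$, consider the planar dataset
$$\mathcal D_k:\qquad n-1\text{ copies of }z_1=\gamma(1,k),\qquad\text{one copy of }z_2=\gamma(1,-k^2).$$
Its maximum margin is $\gamma$, with $u=(1,0)$.

The mechanism is as follows. GD almost ignores $z_2$ until $m_1\approx L$, and by then $m_2\approx-kL$. The coefficient of a misclassified point in $-\nabla f/f$ is at most $1/|m_2|$, because the logistic loss grows linearly while its slope saturates. An error of order $L$ is therefore repaired at a speed of order $1/L$. To state this precisely, put
$$\Lambda:=L-2\ln L,\qquad\kappa_k:=\frac{(k^3-1)^2}{(k^2+1)(k^2+k)^2},$$
and note that $\kappa_k\to1$ as $k\to\infty$.

**Lemma 1** *Run (1) on $\mathcal D_k$ with any steps $0\le\eta_t\le B/f(\theta_t)$, where $B<\infty$. Then $\langle z_2,\theta_t\rangle\le0$ for all*
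$$t\le T_1:=\frac{\kappa_k\Lambda^2}{2B\gamma^2}-\frac{k^2}2.$$

The steps here may be chosen with full knowledge of the data. The next lemma gives the matching upper bound for our two rules.

**Lemma 2** *Let $B<\infty$ and $K:=L+2+B/2$. Let $t_0$ be the first time at which `GD-LS` or `GD-Polyak` has $f(\theta_t)\le(\ln2)/n$. Then*
$$\tau_\gamma\le t_0\le\frac{K^2}{2B\gamma^2}+\frac{2K}{c_0\gamma^2},\qquad\|\theta_{t_0}\|\le\frac{2K}\gamma.$$

**The Cap $1/f$** After the burn-in, both rules recover the exponential-loss rate of [5], with the same constant.

**Lemma 3** *Let $B=1$. For either method there are $C,\gamma_0>0$, depending only on $c$, with the following property. If $\gamma\le\gamma_0$, then for every $T>T_0:=(L^2+CL)/(2\gamma^2)$,*
$$\tilde\gamma(\theta_T)\ge\gamma-\frac{L+1}{\gamma(T-T_0)}.$$

As $k$ grows, $\mathcal D_k$ is asymptotically worst for both phases at once. This yields our main theorem. The proofs are in App. B.

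**Theorem 4** *For `GD-LS` with any $c\in(0,1)$ and `GD-Polyak` with any $c>0$, uniformly over $0<\epsilon\le\gamma$,*
$$N_1(n,\gamma,\epsilon)=(1+o(1))\Big(\frac{\ln^2n}{2\gamma^2}+\frac{\ln n}{\gamma\epsilon}\Big).$$

**Remark 5** *Theorem 5 of [3] bounds the gap by $O(\Phi/T)$ once $T\ge4\Phi/\gamma^2$, where $\Phi=\Theta(\ln^2n)$ for fixed $\gamma$. By Lemma 1, that statement fails with any $\Phi=o(\ln^2n)$, for each fixed $\gamma\le1/18$. The same holds for cross-entropy, since with two classes a step $\eta$ acts on the difference of the weight vectors as a logistic step $2\eta$.*

**Other Caps** Raising the cap shortens the burn-in, and a factor of order $\ln n$ is needed to remove it.

**Theorem 6** *For either method and every admissible $c$:*

*(a) If $1\le B=o(\ln n)$, then $N_B(n,\gamma,\gamma)=(1+o(1))\ln^2n/(2B\gamma^2)$.*

*(b) If $B=\ln n$, then $N_B(n,\gamma,\epsilon)=O(\ln n/(\gamma\epsilon))$ for all $n\ge2$ and $0<\epsilon\le\gamma$.*

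Without a cap, either rule can take steps of order $1/(\gamma^2f)$, so one could hope for a further gain. However, the iterates can be trapped in a zigzag that keeps every step after the first of order $1/f$. We construct such orbits in App. C.

**Theorem 7** *Consider `GD-LS` with $c\ne1/2$ or `GD-Polyak` with $c\ge1$. There is $C$, depending only on $c$, with the following property. For every even $n\ge C$, every $\gamma\le1/C$ and every $B\in(0,\infty]$, some $n$-point dataset in $\mathbb R^3$ with maximum margin $\gamma$ has*
$$\tau_\epsilon\ge\frac{\ln n}{C\gamma\epsilon}\qquad\text{for all }0<\epsilon\le\gamma/2.$$
*In this range, therefore, $\inf_BN_B(n,\gamma,\epsilon)=\Theta(\ln n/(\gamma\epsilon))$.*

**Momentum** Consider methods of the form
$$\theta_{t+1}=\theta_t-\sum_{s\le t}\beta_{t,s}\frac{\nabla f(\theta_s)}{f(\theta_s)},\qquad\theta_0=0,\quad0\le\beta_{t,s}\le B<\infty.\tag{3}$$
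On the exponential loss, the method of Ji et al. [4] has this form with $B=2$ and reaches margin $\gamma/4$ in $4\sqrt{\ln n}/\gamma$ steps. Their logistic variant uses another normalization and incurs a dependence on $n$ itself, and they ask for a better initial step size. Normalizing by $f$ cannot recover their exponential-loss guarantee, as we prove in App. D.

**Theorem 8** *Let $\gamma\le1/18$ and $\ln n\ge6$. On $\mathcal D_3$ with the logistic loss, every method (3) has $\langle z_2,\theta_t\rangle\le0$ for all $t\le(\ln n-2\ln\ln n)/(4\sqrt B\gamma)$.*

## 4. Conclusion

Under the cap $1/f$, the logistic loss costs a worst-case additive delay of $(1+o(1))\ln^2n/(2\gamma^2)$ iterations. The cause is its linear growth on misclassified points. A cap of $(\ln n)/f$ removes the delay and is optimal up to constants in the range of Theorem 7.

Theorem 7 does not cover the Armijo constant $c=1/2$, Polyak constants $c<1$, or backtracking on a discrete grid. For `GD-Polyak`, and for `GD-LS` with $c>1/2$, its dataset is finely tuned, so large caps may still help on typical data.

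## Appendix A. Auxiliary Lemmas

Write $S_T:=\sum_{t<T}a_t$. By (2), $\|\theta_T\|\ge\langle u,\theta_T\rangle\ge\gamma S_T$. Expanding the square shows that for all $\theta$ and $r>0$,
$$\|\theta\|-\langle u,\theta\rangle\le\frac{\|\theta-ru\|^2}{2r}.\tag{4}$$

**Lemma 9** *For either method, $b_t<B$ implies $a_t\ge c_0$. Hence, for finite $B$, we have $T\le\frac1B\sum_{t<T}b_t+S_T/c_0$.*

**Proof** An uncapped Polyak step has $a_t=fG/(c\|\nabla f\|^2)\ge1/c$.

For `GD-LS`, take a trial step with $a:=\eta G\le(1-c)/2$. It changes each $m_i$ by at most $a$. Since $\ln\sigma$ is 1-Lipschitz, $\nabla^2f\preceq e^aGI$ along the step. The loss thus decreases by at least $\eta(1-ae^a/2)\|\nabla f\|^2\ge c\eta\|\nabla f\|^2$, and the trial is accepted. ■

**Lemma 10** *For every $\theta$, $\langle\theta,-\nabla f\rangle\le G\ln(e/G)-f$.*

**Proof** We have $-\ln\sigma=m+\ell$ and $-\ln(1-\sigma)=\ell$. Therefore
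$$m\sigma+\ell=-\sigma\ln\sigma-(1-\sigma)\ln(1-\sigma)\le\sigma\ln(e/\sigma).$$
Average over the data and apply Jensen's inequality. ■

On $\mathcal D_k$, write $\theta=\lambda_1z_1+\lambda_2z_2$ and $-\nabla f/f=q_1z_1+q_2z_2$, where
$$q_1=\frac{(n-1)\sigma(m_1)}{nf},\qquad q_2=\frac{\sigma(m_2)}{nf},\qquad q_1+q_2\le1.$$
Define
$$\rho:=-\frac{\langle z_1,z_2\rangle}{\|z_1\|^2}=\frac{k^3-1}{k^2+1},\qquad\Delta:=\langle z_2+\rho z_1,z_2\rangle=\frac{\gamma^2(k^2+k)^2}{k^2+1}.$$
Direct calculation gives
$$m_2+\rho m_1=\Delta\lambda_2,\qquad2\le\rho\le k,\qquad\Delta<\|z_2\|^2\le k^2\Delta,\qquad\rho^2/\Delta=\kappa_k/\gamma^2.$$

**Lemma 11** *On $\mathcal D_k$ the following hold.*

*(a) If $m_1\le\Lambda$, then $q_2\le2q_1/L^2$ and $\langle z_2,-\nabla f\rangle\le0$.*

*(b) Suppose $\lambda_2\ge0$ and $d:=\rho\Lambda-\Delta\lambda_2>0$. Then $q_2\le1/d$. If also $m_1>\Lambda$, then $m_2<-d$.*

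**Proof** (a) Since $L\ge6$, we have $n\ge L^2+2$. Thus $(n-1)\sigma(m_1)\ge(n-1)/(1+n/L^2)\ge L^2/2$, which gives the first claim. It follows that $q_2\le q_1/(2k^2)$, so $q_2(1+k^4)\le q_1(k^3-1)$. This is the second claim.

(b) If $m_1\le\Lambda$, then $q_2\le2/L^2\le1/d$, because $d\le kL\le L^2/2$. Otherwise $m_2=\Delta\lambda_2-\rho m_1<-d$. Then $nf\ge\ell(m_2)\ge d$, so again $q_2\le1/d$. ■

**Lemma 12** *Let $I,J$ be compact intervals, and let $V_0,V_1,\ldots:I\to\mathbb R$ be continuous with $V_0(I)\supseteq J$. Suppose that whenever $V_0(\zeta),\ldots,V_t(\zeta)\in J$,*
$$V_t(\zeta)=\min J\Rightarrow V_{t+1}(\zeta)>\max J,\qquad V_t(\zeta)=\max J\Rightarrow V_{t+1}(\zeta)<\min J.$$
*Then some $\zeta\in I$ has $V_t(\zeta)\in J$ for all $t$.*

**Proof** A continuous function on an interval whose image contains $J$ maps some compact subinterval onto $J$. By induction and the intermediate value theorem, there are nested compact intervals $I_t$ with $V_t(I_t)=J$. Take $\zeta\in\bigcap_tI_t$. ■

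## Appendix B. Main Proofs

**Proof of Lemma 1** Let $d_t:=\rho\Lambda-\Delta\lambda_2(\theta_t)$. We prove by induction that
$$d_t>0,\qquad d_t^2\ge\rho^2\Lambda^2-2B\Delta t,\qquad m_2(\theta_t)\le0.$$
These hold at $t=0$. Suppose they hold at some $t\le T_1$. Then $d_t^2\ge Bk^2\Delta\ge B\|z_2\|^2>B\Delta$. By Lemma 11(b),
$$d_{t+1}=d_t-b_t\Delta q_2\ge d_t-B\Delta/d_t>0.$$
Squaring gives $d_{t+1}^2\ge d_t^2-2B\Delta$.

If $m_1(\theta_t)\le\Lambda$, then $m_2$ does not increase, by Lemma 11(a). Otherwise Lemma 11(b) and $\langle z_1,z_2\rangle<0$ give $m_2(\theta_{t+1})\le-d_t+B\|z_2\|^2/d_t\le0$. ■

**Proof of Lemma 2** For $t<t_0$,
$$nG\ge1-\prod_i(1-\sigma(m_i))=1-e^{-nf}>1/2,$$
so $\ln(e/G)\le L+2$. Lemma 10 and $\eta_t^2\|\nabla f\|^2\le a_t^2\le Ba_t$ give
$$\tfrac12\|\theta_{t+1}\|^2+b_t\le\tfrac12\|\theta_t\|^2+Ka_t.$$
For any finite $T\le t_0$, summation yields
$$\tfrac12\|\theta_T\|^2+\sum_{t<T}b_t\le KS_T\le K\|\theta_T\|/\gamma.$$
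Hence $\|\theta_T\|\le2K/\gamma$ and $S_T\le2K/\gamma^2$. Maximizing $Kr/\gamma-r^2/2$ over $r$ gives $\sum_{t<T}b_t\le K^2/(2\gamma^2)$. Lemma 9 now bounds $T$. At time $t_0$ each $\ell(m_i)$ is below $\ln2$, so the data are separated. ■

**Proof of Lemma 3** *Step 1: a convex potential.* Following [5], let
$$\phi:=\ln(e^{nf}-1)=\ln\sum_{\emptyset\ne I\subseteq[n]}\exp\Big(-\sum_{i\in I}m_i\Big),\qquad g:=-\nabla\phi.$$
The log-sum-exp form shows that $\phi$ is convex, $\phi\ge-\min_im_i$, and $\langle g,u\rangle\ge\gamma$. Hence
$$\Psi(\theta):=\phi(\theta)+\gamma\langle u,\theta\rangle$$
is convex and nonincreasing in the direction $u$. By (2), it is also nonnegative.

Put $\chi:=(1-e^{-nf})/(nf)\in(0,1)$, a decreasing function of $f$. Since $\phi$ is a concave increasing function of $f$,
$$\nabla\phi=\frac{\nabla f}{\chi f},\qquad\nabla^2\phi\preceq\frac{\nabla^2f}{\chi f}\preceq\frac I\chi.$$
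The update is $\theta_{t+1}=\theta_t+h_tg_t$, where $h_t:=b_t\chi_t\le\chi_t$.

Let $e_t:=g_t-\gamma u=-\nabla\Psi(\theta_t)$, so that $\langle g_t,e_t\rangle\ge\|e_t\|^2$. On the set $\{\phi\le\phi(\theta_t)\}$, the Hessians of $\phi$ and $\Psi$ are at most $I/\chi_t$. The segment $\theta_t+se_t$, $0\le s\le h_t$, stays in this set. Indeed, if $e_t\neq0$, then $\phi$ initially decreases along it. At a first return to the initial level, Taylor's theorem would give a decrease of at least $s\|e_t\|^2/2$, a contradiction. Therefore
$$\Psi(\theta_{t+1})\le\Psi(\theta_t+h_te_t)\le\Psi(\theta_t)-\frac{h_t}2\|e_t\|^2,\qquad\phi(\theta_{t+1})\le\phi(\theta_t)-\gamma^2h_t.\tag{5}$$
The second bound follows from the first and $\langle g_t,u\rangle\ge\gamma$. Both hold for any trial step $\eta\le1/f(\theta_t)$.

*Step 2: the margin.* For $t\ge t_0$, let
$$A_t:=\sum_{s=t_0}^{t-1}h_s,\qquad w_t:=(L/\gamma+\gamma A_t)u.$$
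We have $nf(w_t)\le ne^{-\gamma\|w_t\|}\le1$. Since $e^x-1\le ex$ on $[0,1]$, this gives $\Psi(w_t)\le L+1$. Also $\theta_{t+1}-w_{t+1}=\theta_t-w_t+h_te_t$. Convexity and (5) give
$$\|\theta_{t+1}-w_{t+1}\|^2\le\|\theta_t-w_t\|^2+2h_t\big(L+1-\Psi(\theta_{t+1})\big).$$
Sum this over $t_0\le t<T$. The values $\Psi(\theta_t)$ are nonincreasing, and $\|\theta_{t_0}-w_{t_0}\|\le3K/\gamma$ by Lemma 2. Using (4) with $r=\|w_T\|\ge\gamma A_T$, we get
$$\gamma\|\theta_T\|-\min_im_i\le\Psi(\theta_T)+\frac{\|\theta_T-w_T\|^2}{2A_T}\le L+1+\frac{9K^2}{2\gamma^2A_T}.$$
Let $D:=9K^2/(2\gamma^2(L+1))=O(L/\gamma^2)$. Since $\|\theta_T\|\ge\gamma A_T$, whenever $A_T>D$ we have
$$\gamma-\tilde\gamma(\theta_T)\le\frac{L+1}{\gamma A_T}\Big(1+\frac D{A_T}\Big)\le\frac{L+1}{\gamma(A_T-D)}.\tag{6}$$

*Step 3: few steps fall below the cap.* For $t\ge t_0$, (5) gives $\phi\le0$, that is, $nf\le\ln2$. Hence $\chi_t\ge1-nf/2\ge1/2$, and $h_t\ge c_0/2$ by Lemma 9. Also
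$$\sum_{t\ge t_0}h_t\|e_t\|^2\le2\Psi(\theta_{t_0})\le2\gamma\|\theta_{t_0}\|\le4K.\tag{7}$$

Suppose $b_t<1$. For `GD-Polyak`, this implies $\|g_t\|\ge\|\nabla f\|/f>c^{-1/2}$.

For `GD-LS`, it means that the trial $\eta=1/f$ is rejected. By (5), this trial lowers $\phi$ by at least $\gamma^2\chi_t$. Now $nf=\ln(1+e^\phi)$, and the derivative of this function at $\phi(\theta_t)-s$ is at least $e^{-s}\chi_tnf(\theta_t)$ for $s\ge0$. So the trial lowers $f$ by at least $\gamma^2e^{-\gamma^2}\chi_t^2f$. The Armijo condition asks for a decrease of $c\chi_t^2f\|g_t\|^2$. Rejection thus implies $\|g_t\|>\gamma e^{-\gamma^2/2}/\sqrt c$.

In both cases, for small enough $\gamma_0$, we get $\|e_t\|\ge\|g_t\|-\gamma\ge c_1\gamma$, where $c_1>0$ depends only on $c$. By (7), only $O(L/\gamma^2)$ times $t\ge t_0$ have $b_t<1$. At the remaining times,
$$1-h_t\le nf(\theta_t)\le e^{\phi(\theta_t)}\le e^{-c_0\gamma^2(t-t_0)/2},$$
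and these terms sum to $O(1/\gamma^2)$. Thus $A_T\ge T-t_0-O(L/\gamma^2)$. Lemma 2 gives $t_0\le L^2/(2\gamma^2)+O(L/\gamma^2)$, and (6) completes the proof. ■

**Proof of Theorem 4** Lemma 3 gives $\tau_\epsilon\le T_0+(L+1)/(\gamma\epsilon)+1$, which is the upper bound.

For the lower bound, fix $k$ and run on $\mathcal D_k$ with $B=1$. Take $n$ large enough that $t_1:=\lfloor T_1\rfloor\ge0$. Each step changes each margin by at most $1$. It increases
$$x:=\langle u,\theta\rangle=\frac{km_1+m_2}{(k+1)\gamma}$$
by at most $\gamma$.

*The position at time $t_1$.* If $m_1\ge L$ and $m_2\le0$, then $q_1\le2q_2\le\rho q_2$. The change in $m_1$, which equals $b_t\|z_1\|^2(q_1-\rho q_2)$, is then nonpositive. By Lemma 1, it follows that $m_1\le L+1$ up to time $t_1$. Hence $x_{t_1}\le(L+1)/\gamma$.

*A persistent offset.* Let $\delta:=m_1-m_2$. We claim that $m_2>0$ implies $\delta\ge\Lambda-2$ along the whole trajectory. Assume this at time $t$, and suppose $m_2(\theta_{t+1})>0$. If $\delta_t\ge\Lambda$, the claim at time $t+1$ is immediate.

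If $\delta_t<\Lambda$, then $m_2(\theta_t)>0$. Otherwise $m_1(\theta_t)<\Lambda$, and Lemma 11(a) would give $m_2(\theta_{t+1})\le0$. Hence $\delta_t\ge\Lambda-2>0$, and
$$\frac{q_2}{q_1}\le\frac{e^{\delta_t}}{n-1}\le\frac2{L^2}\le\frac1k.$$
So $\delta_{t+1}-\delta_t=b_t\gamma^2(k+k^2)(kq_1-k^2q_2)\ge0$, which proves the claim.

At time $\tau_\epsilon$ we have $m_2>0$. Thus $\tau_\epsilon>t_1$, and
$$\gamma-\epsilon<\frac{m_2}x=\gamma-\frac{k\delta}{(k+1)x}.$$
This forces $x>k(\Lambda-2)/((k+1)\epsilon)$. Therefore
$$\tau_\epsilon\ge t_1+\frac k{k+1}\cdot\frac{\Lambda-2}{\gamma\epsilon}-\frac{L+1}{\gamma^2}.$$
The right side is at least $\min\{\kappa_k,k/(k+1)\}-o(1)$ times $L^2/(2\gamma^2)+L/(\gamma\epsilon)$, uniformly in $\epsilon$. Since $k$ is arbitrary, the theorem follows. ■

**Proof of Theorem 6** For (a), we have $K=(1+o(1))L$ and $L=o(L^2/B)$. Apply Lemma 2, and Lemma 1 with arbitrarily large fixed $k$.

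For (b), define
$$v_t:=\theta_t-\gamma S_tu,\qquad\mu_t:=\max\{0,\min_im_i(\theta_t)\},\qquad E_t:=\gamma\langle u,\theta_t\rangle-\mu_t\ge0.$$
With $\bar g:=-\nabla f/G$ evaluated at $\theta_t$, we have $v_{t+1}=v_t+a_t(\bar g-\gamma u)$. By (2),
$$\|\bar g-\gamma u\|\le1,\qquad\langle v_t,\bar g-\gamma u\rangle\le\langle\theta_t,\bar g\rangle-\gamma\langle u,\theta_t\rangle.$$
Moreover $G\ge e^{-\mu_t}/(2n)$. Applying Lemma 10 and summing gives, for every $T$,
$$\tfrac12\|v_T\|^2+\sum_{t<T}b_t+\sum_{t<T}a_tE_t\le KS_T.\tag{8}$$
By (4) and (8), $\gamma\|\theta_t\|-\gamma\langle u,\theta_t\rangle\le K$. For $t<\tau_\epsilon$ we have $\mu_t\le(\gamma-\epsilon)\|\theta_t\|$, so $E_t\ge\epsilon\gamma S_t-K$. Also
$$2\sum_{t<T}a_tS_t=S_T^2-\sum_{t<T}a_t^2\ge S_T(S_T-B).$$
For finite $T\le\tau_\epsilon$, inserting these bounds in (8) yields $S_T\le B+4K/(\gamma\epsilon)$. Lemma 9 and (8) then give $T\le(K/B+1/c_0)S_T$. For $B=L$, this is $O(L/(\gamma\epsilon))$. ■

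## Appendix C. Extension to Arbitrary Caps

We prove Theorem 7. Multiplying the data by $4$ and dividing $B$ by $16$ preserves every $m_i(\theta_t)$ and the ratio of attained to maximum margin. Since $B$ is arbitrary, we may therefore use data of norm at most $4$ and margin $4\gamma$.

Let $\omega:=4\sqrt2\gamma\le1$ and $\zeta\in[0,1]$. The dataset consists of
$$(\omega,0,\zeta\pm1),\ \text{each }n/2-1\text{ times},\qquad(0,\omega,\zeta\pm1),\ \text{each once}.$$
Its convex hull contains $(\omega/2,\omega/2,0)$, and the direction $(1,1,0)$ has margin $\omega/\sqrt2$. So its maximum margin is $\omega/\sqrt2=4\gamma$.

Write $\theta=(\xi_1/\omega,\xi_2/\omega,w)$, so that the margins are $m_{j\pm}=\xi_j+(\zeta\pm1)w$. Let $p_{j\pm}$ be the share of $G$ contributed by points of type $(j,\pm)$. Put
$$p_j:=p_{j+}+p_{j-},\qquad\nu:=\sum_{j,\pm}p_{j\pm}(\zeta\pm1),\qquad r:=\omega\sqrt{p_1^2+p_2^2}\in[\omega/\sqrt2,\omega].$$
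Then $\|\nabla f\|^2=G^2(r^2+\nu^2)$, and a step with $a=\eta G$ reads
$$\xi_j\leftarrow\xi_j+a\omega^2p_j,\qquad w\leftarrow w+a\nu.$$
In particular, $\xi_j\ge0$ throughout. Call a run *$(Y,A)$-trapped* if $\omega^2a_0\le A$, and $|w_t|\le Y$ and $a_t\le A$ for all $t\ge1$.

**Lemma 13** *If $n\ge n_0(Y,A)$, a $(Y,A)$-trapped run has $\tau_\epsilon\ge L/(128A\gamma\epsilon)$ for all $\epsilon\le\gamma/2$.*

**Proof** All margins are at least $-2Y$. In that range, $\sigma(m)$ is within a factor $1+e^{2Y}$ of $e^{-m}$. Hence $p_2/p_1\le C_Ye^{\xi_1-\xi_2}/n$ for a constant $C_Y$. For large $n$, this is at most $1/4$ whenever $\xi_1-\xi_2\le L/2$.

It follows that $\xi_2\le\xi_1/4$ until $\xi_1-\xi_2$ first exceeds $L/2$. From then on, $\xi_1-\xi_2\ge L/2-A$. This is because the difference increases when it is at most $L/2$, and it changes by at most $A$ per step.

We have $\min m_{j\pm}\le\xi_2$ and $\|\theta\|\ge(\xi_1+\xi_2)/(\sqrt2\omega)$. So the ratio of attained to maximum margin is at most
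$$\frac{2\xi_2}{\xi_1+\xi_2}=1-\frac{\xi_1-\xi_2}{\xi_1+\xi_2}.$$
At time $\tau_\epsilon$ the ratio exceeds $1-\epsilon/\gamma\ge1/2$, which excludes $\xi_2\le\xi_1/4$. Thus
$$\frac\gamma\epsilon\Big(\frac L2-A\Big)<\xi_1+\xi_2\le A+32\gamma^2A\tau_\epsilon.$$
For $L\ge8A$, this gives the claim. ■

It remains to find $\zeta$ for which the run is trapped, with $Y$ and $A$ depending only on $c$. If $B\le B_0(c)$, take $\zeta=0$. Then $w_t=0$ by symmetry, and $a_t\le B_0$. So we may assume that $B$ exceeds a large constant $B_0(c)$.

The iterates depend continuously on $\zeta$. For `GD-Polyak`, this is clear. For `GD-LS`, the quotient $(f(\theta-\eta\nabla f)-f(\theta))/\eta$ increases strictly from $-\|\nabla f\|^2$ to a nonnegative limit. The uncapped step is the unique point where it equals $-c\|\nabla f\|^2$, and hence is continuous in $(\theta,\zeta)$.

We need one further estimate. If $\zeta=0$ and $w,\xi_j\ge0$, then $p_{j-}/p_{j+}=(1+e^{\xi_j+w})/(1+e^{\xi_j-w})\in[e^w,e^{2w}]$. Also $\ell/\sigma$ is decreasing. By symmetry, for $\zeta=0$ and any $w$,
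$$\tanh(|w|/2)\le-\nu\operatorname{sign}w\le|w|,\qquad1\le f/G\le R(|w|),\tag{9}$$
where $R(y):=(1+e^{-y})\ln(1+e^y)$. At a fixed $\theta$ with $|w|\le Y$, a nonzero $\zeta$ changes each $\ell(m_i)$ and $\sigma(m_i)$ by a factor in $[e^{-\zeta Y},e^{\zeta Y}]$. So (9) holds up to additive errors $O_Y(\zeta)$, uniformly in $n$, $\omega$ and $\xi_1,\xi_2\ge0$.

**Polyak Step Size** Here $c\ge1$ and
$$a=\min\Big\{\frac{f/G}{c(r^2+\nu^2)},\ \frac{BG}f\Big\}.$$
Since $R(Y)/\tanh(Y/2)=Y+O(Ye^{-Y})$, we can fix $Y\ge1$ such that
$$R(Y)/\tanh(Y/2)<Y+y_0,\qquad\text{where }y_0:=1/(3cY).$$
Let $J:=[y_0,Y]$. In the limiting case $\zeta=\omega=0$ and $B=\infty$, the move in $w$ has length $a|\nu|=(f/G)/(c|\nu|)$. By (9), this length is at least $3Y$ when $|w|=y_0$, and at most $R(Y)/\tanh(Y/2)$ when $|w|=Y$.

The errors in (9) are uniform. Hence there are constants $0<\zeta_0\le1/(2cY)$, $B_0\ge2Y/\zeta_0$ and $A\ge3$ such that the following hold for $\zeta,\omega\le\zeta_0$ and $B\ge B_0$:

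- If $|w|\in J$, then $\nu w<0$ and $a\le A$.
- If $|w|=y_0$, then $a|\nu|>Y+y_0$.
- If $|w|=Y$, then $a|\nu|<Y+y_0$.

Set $V_t:=(-1)^tw_{t+1}$. When $V_t\in J$, we have $V_{t+1}=a|\nu|-V_t$. So the endpoint conditions of Lemma 12 hold.

At the origin, $\nu=\zeta$ and $f/G=2\ln2$. Thus $\omega^2a_0\le3$ and $V_0(0)=0$, while
$$V_0(\zeta_0)\ge\min\{1/(2c\zeta_0),\,B\zeta_0/2\}\ge Y.$$
Lemma 12 with $I=[0,\zeta_0]$ provides a $(Y,A)$-trapped run.

**Line-Search** Here $c\ne1/2$. We track the slope $s:=\nu/r$. Define
$$F(s):=\frac{2(1-c)}s+(1-2c)s,\qquad s_*:=\sqrt{\frac{1-c}c}.$$
Then $F(s_*)=s_*$, $F'(s_*)=1-4c$, and $2(1-c)(1+s_*^{-2})=2$. Fix a small compact interval $J\subset(0,2s_*)$ centered at $s_*$ with these properties:

- On $J$, we have $2(1-c)(1+s^{-2})<3$.
- If $c<1/2$, then $F$ maps $J$ into its interior.
- If $c>1/2$, then $F(\min J)>\max J$ and $F(\max J)<\min J$.

*Claim.* Let $\omega$ be small, $B\ge20$ and $\zeta\le2s_*\omega$. If $|w|\le1$ and $|s|\in J$, then $a\le10$. Moreover, the next iterate has $|w^+|\le1$ and $s^+=-F(s)+O(\omega)$.

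To prove this, note that $|\nu|=\Theta(\omega)$, so (9) gives $w=O(\omega)$. All margins are therefore at least $-O(\omega)$. It follows that $f/G\le2$ and
$$\lambda:=\sum_{j,\pm}p_{j\pm}\big(1-\sigma(m_{j\pm})\big)\in[1/3,1].$$
A trial step with $a\le10$ respects the cap. It changes $m_{j\pm}$ by $a(\omega^2p_j+(\zeta\pm1)\nu)=a(\pm\nu+O(\omega^2))$. Since $\ell''=\sigma(1-\sigma)$ and $|\ell'''|\le\sigma$, Taylor's theorem gives
$$\frac{f^+-f}G=-a(r^2+\nu^2)+\frac{\lambda a^2\nu^2}2+O(a^2\omega^3).$$
The Armijo condition therefore reads $\lambda a+O(\omega)\le2(1-c)(1+s^{-2})$. It fails at $a=10$, and the accepted steps form an interval. So the selected step has $a<10$ and
$$\lambda a=2(1-c)(1+s^{-2})+O(\omega).$$
In particular, $w^+=O(\omega)$. Expanding $\sigma$ to first order gives
$$\frac{G^+\nu^+}G=(1-\lambda a)\nu+O(\omega^2),\qquad\frac{G^+r^+}G=r(1+O(\omega)).$$
Hence $s^+=(1-\lambda a)s+O(\omega)=-F(s)+O(\omega)$, which proves the claim.

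Set $V_t:=(-1)^ts_t$. At the origin, $w=0$ and $V_0=\zeta/r_0$, where $r_0\le\omega$ does not depend on $\zeta$. Take $I:=r_0J$, so that $V_0(I)=J$. As long as $V_0,\ldots,V_t\in J$, the claim applies inductively. Since $F$ is odd, it gives $V_{t+1}=F(V_t)+O(\omega)$.

Now take $\omega$ small enough. If $c<1/2$, every $\zeta\in I$ keeps $V_t$ in $J$ forever. If $c>1/2$, Lemma 12 provides such a $\zeta$. In both cases the run is $(1,10)$-trapped. Together with Lemma 13, this proves Theorem 7. ■

## Appendix D. Extension to Momentum

We prove Theorem 8. On $\mathcal D_3$ we have $\rho=2.6$, $\Delta=14.4\gamma^2$, and
$$m_1=\gamma^2(10\lambda_1-26\lambda_2),\qquad m_2=\gamma^2(82\lambda_2-26\lambda_1).$$
Under (3), $\lambda_j(\theta_t)=\sum_{s\le t'<t}\beta_{t',s}\,q_j(\theta_s)$, which is nondecreasing in $t$.

We show by induction that for $t\le\Lambda/(4\sqrt B\gamma)$,
$$\lambda_2(\theta_t)\le\frac{Bt^2}{2\Lambda}\le\frac\Lambda{32\gamma^2}.$$
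Suppose this holds at all $s<t$. Then $\rho\Lambda-\Delta\lambda_2(\theta_s)\ge2\Lambda$, so $q_2(\theta_s)\le1/(2\Lambda)$ by Lemma 11(b). The sum defining $\lambda_2(\theta_t)$ has at most $t^2$ terms, which completes the induction.

If $m_1(\theta_s)\le\Lambda$ for all $s<t$, then Lemma 11(a) gives $\lambda_2(\theta_t)\le\lambda_1(\theta_t)/18$, so $m_2(\theta_t)\le0$. Otherwise $\lambda_1(\theta_t)\ge\Lambda/(10\gamma^2)$, and
$$m_2(\theta_t)\le\Big(\frac{82}{32}-\frac{26}{10}\Big)\Lambda<0.\qquad\blacksquare$$
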